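\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Wcal}{\mathcal{W}}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\Null}{Null}

\begin{document}

\title{A Topological Lower Bound for the Fixed-Step Gradient-Eigenstep Algorithm on Equality-Constrained Morse Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curtis, Guo, and Robinson showed that the Gradient-Eigenstep algorithm, which minimizes Fletcher's augmented Lagrangian, converges linearly near a strong second-order stationary point. We show that the topology of the feasible set limits how far this rate extends to other starting points. Let the feasible set be compact, connected, and regular, with Lusternik--Schnirelmann category $k$, and let the algorithm use a sufficiently large penalty parameter and a sufficiently small fixed step size $t$. Then, for \emph{every} sufficiently smooth objective with nondegenerate stationary points and every small tolerance $\epsilon$, some feasible starting point requires $\Omega(k^{4/3}t^{-1}(M^2\Delta)^{-1/3}\log(1/\epsilon))$ iterations. Here $M$ is a Lipschitz constant for the Hessian of the penalty function and $\Delta$ is the range of the objective over the feasible set. For even objectives on the unit sphere in $\R^n$, one may take $k=n-1$. An example on the torus attains the bound up to an absolute constant. We also show that the strong-Morse assumption behind those authors' guarantee for progressive sampling can hold on a feasible set of positive dimension only if each component is homeomorphic to a sphere.
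\end{abstract}

\section{Introduction}

Convergence guarantees for nonconvex equality-constrained optimization are usually either global and sublinear, or local and linear. When all stationary points are nondegenerate, one might hope to combine the two, so that the total cost is a constant plus the cost predicted by the local rate. This paper shows that the constraints alone can rule out such a bound.

We study the Gradient-Eigenstep algorithm of Goyens, Eftekhari, and Boumal~\cite{GEB}. It takes gradient steps on Fletcher's augmented Lagrangian~\cite{Fletcher} while the gradient norm exceeds a tolerance $\epsilon$, and only otherwise looks for negative curvature. It reaches this tolerance in $O(\epsilon^{-2})$ iterations. Curtis, Guo, and Robinson~\cite{CGR26} proved that, with a large penalty parameter and a small fixed step size $t$, it needs only $O((t\beta)^{-1}\log(1/\epsilon))$ iterations when started near a minimizer with reduced curvature at least $\beta$. Under a strong-Morse assumption, they deduced that the progressive sampling method of~\cite{CGR25} has a cost of the additive form just described.

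Known lower bounds for finding stationary points come from specially constructed objectives. The examples in \cite{CGT,CDHS} change with $\epsilon$. Du et al.~\cite{Du} designed a chain of saddle points that delays gradient descent exponentially in the dimension, and Dragomir et al.~\cite{DJSB} gave a function whose saddle point is hard for deterministic methods to escape. Exit times from a single nondegenerate saddle point are analyzed in~\cite{DGB}. These results leave open whether a well-chosen nondegenerate objective on a given feasible set avoids such delays.

Our arguments draw on ideas from topology and analysis. Lusternik--Schnirelmann theory bounds the number of critical points from below~\cite{CLOT}, also for gradient-like maps~\cite{RS}, and the use of nonzero cup products to force broken flow lines is classical; see, e.g.,~\cite{Floer}. Smale~\cite{Smale} used related invariants to count the branchings of algorithms, and Bhat and Bernstein~\cite{BB} gave a topological obstruction to global stabilization. Our estimate for gradient norms is a discrete form of the logarithmic convexity argument of Agmon and Nirenberg~\cite{AN}. To our knowledge, these ideas have not previously been turned into an iteration lower bound that grows with the category and holds for every Morse objective.

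We make three contributions, all for compact regular feasible sets and objectives with nondegenerate stationary points. Let $k$ be the category of a component of the feasible set, or of its quotient by a free finite symmetry of the problem. First, for any convergent method that depends continuously on its starting point, we show that some starting point makes the residual fall to $k$ arbitrarily prescribed small values and rebound to a fixed level after each one (Theorem~\ref{th.rebound}). Second, we show that these rebounds cost the fixed-step Gradient-Eigenstep algorithm at least
\[
  \frac{k^{4/3}}{6t(M^2\Delta)^{1/3}}\log\frac{\alpha}{5\epsilon}
\]
iterations whenever $\epsilon<\alpha/10$ (Theorem~\ref{th.main}). Here $\alpha$ is a residual level below which the reduced Hessian is nonsingular, and the proof also gives $\alpha\le 35(M\Delta^2)^{1/3}k^{-2/3}$. An example attains both bounds up to absolute constants, and on it the worst-case coefficient of $\log(1/\epsilon)$ exceeds the local one by a factor $\Omega(k)$ (Theorem~\ref{th.sharp}). Third, we show that the strong-Morse assumption in \cite{CGR26} confines the guarantee for progressive sampling to unions of topological spheres. If it is relaxed to allow saddle points, then the sample-size condition in \cite{CGR26} permits omitting only an $O(k^{-4/3})$ fraction of the data, the other constants being fixed (Theorems~\ref{th.sphere} and~\ref{th.samples}).

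Our iteration bounds concern the worst starting point. They say nothing about the average over starting points, and they do not cover line searches that actually backtrack.

\subsection{Notation}

Let $\N:=\{0,1,2,\dots\}$ and $[k]:=\{1,\dots,k\}$. Norms are Euclidean for vectors and spectral for matrices, and $\log$ is the natural logarithm. For a matrix $B$ with full column rank, $B^\dag:=(B^TB)^{-1}B^T$. The \emph{Lusternik--Schnirelmann category} $\cat(X)$ of a path-connected space $X$ is the least $k$ such that $X$ is covered by $k+1$ open sets whose inclusions into $X$ are homotopic to constant maps. For a closed connected manifold it is at most the dimension, and it is at least the cup length, i.e., the largest number of cohomology classes of positive degree with nonzero product~\cite[Chapter~1]{CLOT}.

\subsection{Organization}

The lower bounds are proved in \S\ref{sec.lower}, and the matching example is given in \S\ref{sec.sharp}. Consequences for progressive sampling appear in \S\ref{sec.sampling}. We close in \S\ref{sec.conclusion}.

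\section{Topological Lower Bound}\label{sec.lower}

Given $f:\R^n\to\R$ and $c:\R^n\to\R^m$ with $m<n$, consider
\begin{equation}\label{eq.problem}
  \min_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0 .
\end{equation}
Write $\nabla c(x)\in\R^{n\times m}$ for the transposed Jacobian and $L(x,\hat y):=f(x)+c(x)^T\hat y$ for the Lagrangian, so that $\nabla L=(\nabla_xL,c)$. The least-squares multiplier and Fletcher's augmented Lagrangian are
\[
  y(x):=-\nabla c(x)^\dag\nabla f(x)\quad\text{and}\quad
  F_\rho(x):=f(x)+c(x)^Ty(x)+\rho\|c(x)\|^2 .
\]
Our first assumption is implied by the standing assumptions of \cite[\S2]{CGR26}.

\begin{assumption}\label{ass.regular}
The functions $f$ and $c$ are $C^2$. For some $R>0$, the set $\Ccal_R:=\{x:\|c(x)\|\le R\}$ is compact and contains a feasible point, and on this set the singular values of $\nabla c$ are at least $\sigma_{\min}>0$. The function $y$ is $C^2$ on a neighborhood of $\Ccal_R$.
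\end{assumption}

Fix a connected component $\Mcal$ of the feasible set, and let $\Dcal$ be the component of $\Ccal_R$ containing it. The \emph{reduced Hessian} at $x\in\Dcal$ is the restriction of the quadratic form $\nabla^2_{xx}L(x,y(x))$ to $\Null(\nabla c(x)^T)$.

\begin{assumption}\label{ass.morse}
For some $\alpha\in(0,R]$, the reduced Hessian is nonsingular at every point of
\[
  \Wcal:=\{x\in\Dcal:\|\nabla L(x,y(x))\|<\alpha\}.
\]
\end{assumption}

By compactness, such an $\alpha$ exists exactly when all stationary points in $\Mcal$ are nondegenerate, i.e., when \eqref{eq.problem} is a Morse program~\cite{Fujiwara} on $\Mcal$. Some such assumption is necessary, since a constant objective requires no iterations.

Symmetry strengthens our bounds. Let $\Gcal$ be a finite group of orthogonal matrices that maps $\Dcal$ to itself and acts freely on it. We require that each $Q\in\Gcal$ satisfies $f(Qx)=f(x)$ and $c(Qx)=P_Qc(x)$ for all $x$, with $P_Q$ orthogonal. Then $y(Qx)=P_Qy(x)$, so $F_\rho$ and $\Wcal$ are invariant. The choice $\Gcal=\{I\}$ is always allowed. Throughout, let
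\begin{equation}\label{eq.k}
  k:=\cat(\Mcal/\Gcal)\ge1\quad\text{and}\quad \Delta:=\max_{\Mcal}f-\min_{\Mcal}f .
\end{equation}
The following values are standard. The lower bounds come from the mod~2 cup length, and $p<q$ in the last two rows.
\begin{center}
\begin{tabular}{lll}
\hline
Feasible set & Symmetry of $f$ & $k$\\
\hline
product of $s$ spheres of positive dimension & none & $s$\\
unit sphere in $\R^n$ & $x\mapsto-x$ & $n-1$\\
$\{X\in\R^{q\times p}:X^TX=I\}$ & none & at least $p$\\
$\{X\in\R^{q\times p}:X^TX=I\}$ & sign changes of columns & $qp-p(p+1)/2$\\
\hline
\end{tabular}
\end{center}

We begin by showing that the approximately stationary points carry none of this topology.

\begin{lemma}\label{lem.topology}
Under Assumptions~\ref{ass.regular} and \ref{ass.morse}, the feasible points of $\Dcal$ are those of $\Mcal$, and there is a continuous retraction $\pi:\Dcal\to\Mcal$ that commutes with $\Gcal$. Moreover, the inclusion of $\Wcal/\Gcal$ into $\Dcal/\Gcal$ is homotopic to a constant map.
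\end{lemma}
\begin{proof}
For $x\in\Ccal_R$, solve $\dot z=-(\nabla c(z)^\dag)^Tc(x)$ with $z(0)=x$. The right-hand side is $C^1$ near $\Ccal_R$, and $c(z(s))=(1-s)c(x)$. Hence the solution stays in the compact set $\Ccal_R$ for $s\in[0,1]$. The map $\pi(x):=z(1)$ is a continuous retraction onto the feasible set and commutes with $\Gcal$. The set $\pi(\Dcal)$ is connected and contains $\Mcal$, so it equals $\Mcal$. It follows that $\Dcal=\pi^{-1}(\Mcal)$ is path connected and relatively open in $\Ccal_R$. Since $\alpha\le R$, the set $\Wcal$ is open in $\R^n$.

Let $u(x):=\nabla_xL(x,y(x))$ and $\phi:=\frac12\|u\|^2+\frac12\|c\|^2$, so that $\Wcal=\{x\in\Dcal:\phi(x)<\alpha^2/2\}$. The function $\phi$ is $C^1$, and $\nabla c^Tu=0$ gives
\[
  \nabla\phi=\nabla^2_{xx}L\,u+\nabla c\,c .
\]
Suppose that $\nabla\phi$ vanishes at a point of $\Wcal$. Projecting onto $\Null(\nabla c^T)$ and using Assumption~\ref{ass.morse} gives $u=0$, and then $c=0$. Thus the only critical points of $\phi$ in $\Wcal$ are its zeros. These are the critical points of $f|_\Mcal$, which are nondegenerate and hence finite in number. Surround them by disjoint open balls in $\Wcal$ with a common radius. By compactness, there is $\delta>0$ such that these balls cover $\{x\in\Dcal:\phi(x)\le\delta\}$.

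Patching constant vector fields with a partition of unity gives a smooth field $v$ on $\Wcal\setminus\phi^{-1}(0)$ with $\nabla\phi^Tv\le-1$. After averaging, $v$ commutes with $\Gcal$. Multiply $v$ by $\chi(\phi)$, where $\chi\ge0$ is smooth, vanishes on $[0,\delta/2]$, and equals one on $[\delta,\infty)$. The flow of the resulting $C^1$ field does not increase $\phi$, so each orbit remains in a compact subset of $\Wcal$ and exists for all positive times. At time $\alpha^2/2$, every orbit has $\phi\le\delta$. Now contract each ball linearly to its center. Both deformations pass to the quotient, where the finitely many centers can be moved along paths to a single point.
\end{proof}

Our first theorem uses almost nothing about the algorithm, so we state it for the following class.

\begin{definition}\label{def.method}
A \emph{continuous method with threshold $a>0$} consists of a continuous map $\Psi:\Mcal\times[0,\infty)\to\Dcal$ that commutes with $\Gcal$ and satisfies $\Psi(x,0)=x$, together with continuous $\Gcal$-invariant residuals $\gamma_j:\Mcal\to[0,\infty)$ for $j\in\N$, such that
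\begin{equation}\label{eq.threshold}
  \gamma_j(x)<a\quad\Longrightarrow\quad\Psi(x,s)\in\Wcal\ \text{ for all } s\in[j,j+1].
\end{equation}
Its iteration counts are $T(x,\epsilon):=\inf\{j:\gamma_j(x)\le\epsilon\}$ and $T(\epsilon):=\sup_{x\in\Mcal}T(x,\epsilon)$.
\end{definition}

Here $\Psi(x,j)$ is the $j$th iterate from $x$, and $\Psi$ interpolates between iterates. Condition \eqref{eq.threshold} says that a step taken at a small residual passes only through approximately stationary points.

\begin{theorem}\label{th.rebound}
Suppose that Assumptions~\ref{ass.regular} and \ref{ass.morse} hold, and consider a continuous method with threshold $a$. Let $a>\epsilon_1>\dots>\epsilon_k>0$, and suppose that $\inf_j\gamma_j(x)<\epsilon_k$ for every $x\in\Mcal$. Then there exist $x\in\Mcal$ and indices $i_1<j_1<\dots<i_k<j_k<i_{k+1}$ such that
\begin{equation}\label{eq.rebound}
  \gamma_{i_l}(x)=\epsilon_l\quad\text{and}\quad\gamma_{j_l}(x)\ge a\quad\text{for all }l\in[k],
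\end{equation}
and $i_{k+1}$ is the first index at which the residual is less than $\epsilon_k$.
\end{theorem}
\begin{proof}
All maps pass to the quotient by $\Gcal$, and we work there without changing notation. For $l\in[k]$, define
\[
  \tau_l^-(x):=\min\{j:\gamma_j(x)\le\epsilon_l\},\qquad
  \tau_l^+(x):=\min\{j:\gamma_j(x)<\epsilon_l\},
\]
and let $I_l(x)$ be the nonempty real interval $[\tau_l^-(x),\tau_l^+(x)]$. Set
\[
  U_l:=\{x\in\Mcal:\gamma_j(x)<a\ \text{ for all integers } j\in I_l(x)\}.
\]
We claim that $U_l$ is open and that its inclusion into $\Mcal$ is homotopic to a constant map.

Take $x\in U_l$. The following finitely many strict inequalities hold at $x$, and therefore on an open neighborhood $V_x$: $\gamma_j>\epsilon_l$ for $j<\tau_l^-(x)$; $\gamma_j<\epsilon_l$ for $j=\tau_l^+(x)$; and $\gamma_j<a$ for $j\in I_l(x)$. With \eqref{eq.threshold}, they show that every $x'\in V_x$ satisfies
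\begin{equation}\label{eq.nested}
  I_l(x')\subseteq I_l(x),\qquad x'\in U_l,\qquad\text{and}\qquad\Psi(x',s)\in\Wcal\ \text{ for all } s\in I_l(x).
\end{equation}
In particular, $U_l$ is open. Let $\{\varphi_x\}$ be a locally finite partition of unity on $U_l$ subordinate to $\{V_x\}$, and define the continuous function
\[
  s(x'):=\sum_x\varphi_x(x')\,\tau_l^-(x).
\]
By \eqref{eq.nested}, all intervals $I_l(x)$ with $\varphi_x(x')>0$ contain $I_l(x')$. Their union is therefore an interval, and so it contains $s(x')$. Applying \eqref{eq.nested} again gives $\Psi(x',s(x'))\in\Wcal$. Thus $(x',\theta)\mapsto\Psi(x',\theta s(x'))$, for $\theta\in[0,1]$, deforms $U_l$ into $\Wcal$ within $\Dcal$. Following this by the contraction in Lemma~\ref{lem.topology}, and composing the whole homotopy with $\pi$, proves the claim.

By \eqref{eq.k}, the $k$ sets $U_1,\dots,U_k$ cannot form a cover. Choose $x$ outside all of them. For each $l$, there is an integer $j_l\in I_l(x)$ with $\gamma_{j_l}(x)\ge a$. The residual is at most $\epsilon_l<a$ at both endpoints of $I_l(x)$, so $\tau_l^-(x)<j_l<\tau_l^+(x)$. In particular, the residual at $\tau_l^-(x)$ equals $\epsilon_l$. Since $\tau_l^+(x)\le\tau_{l+1}^-(x)$ for $l<k$, the indices $i_l:=\tau_l^-(x)$ for $l\in[k]$ and $i_{k+1}:=\tau_k^+(x)$ have the stated properties.
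\end{proof}

\begin{corollary}\label{cor.growth}
Suppose that Assumptions~\ref{ass.regular} and \ref{ass.morse} hold. Consider a continuous method with threshold $a$ such that, for some $\Lambda>1$, one has $\gamma_{j+1}(x)\le\Lambda\gamma_j(x)$ whenever $\gamma_j(x)<a$. Then $T(\epsilon)\ge k\log_\Lambda(a/\epsilon)$ for all $\epsilon\in(0,a)$.
\end{corollary}
\begin{proof}
We may assume that $T(\epsilon)<\infty$. Then Theorem~\ref{th.rebound} applies to any $a>\epsilon_1>\dots>\epsilon_k>\epsilon$. The resulting point has $T(x,\epsilon)\ge i_{k+1}$ and $j_l-i_l\ge\log_\Lambda(a/\epsilon_1)$ for each $l$. Sum over $l$ and let $\epsilon_1\downarrow\epsilon$.
\end{proof}

Two observations indicate the reach of these results. First, the corollary is not restricted to first-order methods. Let $x^{j+1}=\Phi(x^j)$, where $\Phi$ is $\Lambda$-Lipschitz on $\Dcal$, commutes with $\Gcal$, fixes the stationary points, and keeps the segments $[x^j,x^{j+1}]$ in $\Dcal$. The corollary then applies with $\gamma_j$ equal to the distance from $x^j$ to the stationary points in $\Mcal$, provided that the open balls of radius $\Lambda a$ about these points lie in $\Wcal$. This is so even if $\Phi$ converges superlinearly near minimizers. Second, the sets $U_l$ need not all come from one method. Given $B\le k$ convergent continuous methods, one can form $\lfloor k/B\rfloor$ such sets for each. The same proof then gives a single starting point from which every one of the methods rebounds $\lfloor k/B\rfloor$ times.

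We now turn to the iteration studied in \cite{CGR26}, namely,
\begin{equation}\label{eq.gd}
  x^{j+1}=x^j-tg_j,\qquad g_j:=\nabla F_\rho(x^j),\qquad\gamma_j:=\|g_j\|,\qquad x^0\in\Mcal .
\end{equation}

\begin{assumption}\label{ass.step}
On $\Dcal$, one has $\rho\sigma_{\min}>\max\{1,\|\nabla y\|\}$ and $\|\nabla^2F_\rho\|\le\lambda$, and $\nabla^2F_\rho$ is Lipschitz with constant $M>0$ along every segment in $\Dcal$. The step size satisfies $0<t\le1/\lambda$, and for every $x^0\in\Mcal$ all segments $[x^j,x^{j+1}]$ lie in $\Dcal$.
\end{assumption}

Given the condition on $\rho$, the last requirement holds for all small $t$. Indeed, $\nabla F_\rho=\nabla_xL+\nabla y\,c+2\rho\nabla c\,c$, so
\[
  (\nabla c\,c)^T\nabla F_\rho\ge\|\nabla c\,c\|\,(2\rho\sigma_{\min}-\|\nabla y\|)\,\|c\|\ge\sigma_{\min}\|c\|^2 .
\]
By compactness, all sufficiently short steps decrease $\|c\|$ when $\|c\|\ge R/2$, and they cannot reach $\|c\|=R$ otherwise. Under Assumption~\ref{ass.step}, Taylor's theorem gives
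\begin{equation}\label{eq.descent}
  F_\rho(x^{j+1})\le F_\rho(x^j)-\tfrac12t\gamma_j^2 .
\end{equation}
Hence the line search in \cite{GEB}, with initial step size $t$ and Armijo constant $\frac12$ as in \cite{CGR26}, never backtracks. The Gradient-Eigenstep algorithm with gradient tolerance $\epsilon$ thus coincides with \eqref{eq.gd} for its first $T(x^0,\epsilon)$ iterations, whatever its curvature tolerance.

The next lemma shows that a quick rebound uses up a large decrease in $F_\rho$.

\begin{lemma}\label{lem.excursion}
Suppose that Assumptions~\ref{ass.regular} and \ref{ass.step} hold. Let $i<i'$, let $G:=\max_{i\le j\le i'}\gamma_j>0$ be attained at $j=p$, and suppose that $\max\{\gamma_i,\gamma_{i'}\}\le G/2$. Then
\begin{equation}\label{eq.excursion}
  p-i\ge\frac{\log(G/\gamma_i)}{t\sqrt{5MG}}\qquad\text{and}\qquad
  F_\rho(x^i)-F_\rho(x^p)\ge\frac{G^{3/2}}{8\sqrt{5M}} .
\end{equation}
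\end{lemma}
\begin{proof}
One has $i<p<i'$. Also, $\gamma_j>0$ for $j\le p$, since the iteration stops moving once the gradient vanishes. Let $r_j:=\gamma_{j+1}/\gamma_j$, and let $H_j$ be the average of $\nabla^2F_\rho$ over $[x^j,x^{j+1}]$. Then $g_{j+1}=(I-tH_j)g_j$, so $r_j\le2$. Comparing $H_j$ and $H_{j-1}$ with $\nabla^2F_\rho(x^j)$ gives $\|H_j-H_{j-1}\|\le\frac12Mt(\gamma_{j-1}+\gamma_j)$. By symmetry of $H_{j-1}$,
\[
  \gamma_j^2=g_{j-1}^T(I-tH_{j-1})g_j=g_{j-1}^Tg_{j+1}+t\,g_{j-1}^T(H_j-H_{j-1})g_j .
\]
Applying the Cauchy--Schwarz inequality and dividing by $\gamma_{j-1}\gamma_j$ yields
\begin{equation}\label{eq.logconvex}
  r_{j-1}-r_j\le\tfrac12Mt^2(\gamma_{j-1}+\gamma_j)\quad\text{for } i<j\le p .
\end{equation}

We claim that
\begin{equation}\label{eq.ratio}
  r_j\le1+\eta\quad\text{for } i\le j<p,\qquad\text{where }\eta:=t\sqrt{5MG}.
\end{equation}
Fix such a $j$ with $\delta:=r_j-1>0$. Since $r_p\le1$, there is a first index $q\in(j,p]$ with $r_q<1+\delta/2$. For $j\le s<q$, one has $\gamma_{s+1}-\gamma_s\ge\delta\gamma_s/2$, and hence $\sum_{s=j}^{q-1}\gamma_s\le2G/\delta$. Summing \eqref{eq.logconvex} and using $\delta\le1$ gives
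\[
  \frac\delta2<r_j-r_q\le\frac{Mt^2}{2}\left(\frac{4G}{\delta}+G\right)\le\frac{5Mt^2G}{2\delta},
\]
which proves \eqref{eq.ratio}.

The first bound in \eqref{eq.excursion} now follows from $\log(G/\gamma_i)=\sum_{j=i}^{p-1}\log r_j\le(p-i)\eta$. For the second, observe that $\gamma_{j+1}^2-\gamma_j^2=(r_j-1)(r_j+1)\gamma_j^2\le3\eta\gamma_j^2$ for $i\le j<p$. Summation gives $\frac34G^2\le3\eta\sum_{j=i}^{p-1}\gamma_j^2$. By \eqref{eq.descent}, the decrease in $F_\rho$ is at least $tG^2/(8\eta)$, as required.
\end{proof}

Combining the lemma with Theorem~\ref{th.rebound} gives our main result.

\begin{theorem}\label{th.main}
Suppose that Assumptions~\ref{ass.regular}, \ref{ass.morse}, and \ref{ass.step} hold, and let $\nu>0$ satisfy $\nabla^2F_\rho\succeq-\nu I$ on $\Wcal$. Then, for every $\epsilon\in(0,\alpha/10)$, there is a nonempty relatively open set of points $x^0\in\Mcal$ for which iteration \eqref{eq.gd} has
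\begin{equation}\label{eq.main}
  T(x^0,\epsilon)\ge\max\left\{\frac{k}{\log(1+t\nu)},\ \frac{k^{4/3}}{6t(M^2\Delta)^{1/3}}\right\}\log\frac{\alpha}{5\epsilon}.
\end{equation}
Moreover,
\begin{equation}\label{eq.alpha}
  \alpha\le35\,(M\Delta^2)^{1/3}k^{-2/3}.
\end{equation}
\end{theorem}
\begin{proof}
By \cite[Proposition~2.2]{GEB}, at any point of $\Ccal_R$ where $\rho\sigma_{\min}>\max\{1,\|\nabla y\|\}$, one has $\|c\|\le\|\nabla F_\rho\|$ and $\|\nabla_xL\|\le2\|\nabla F_\rho\|$, with $L$ evaluated at the least-squares multiplier. Thus
\begin{equation}\label{eq.LF}
  \|\nabla L(x,y(x))\|\le\sqrt5\,\|\nabla F_\rho(x)\|\quad\text{for all } x\in\Dcal .
\end{equation}
On $[x^j,x^{j+1}]$, one has $\|\nabla F_\rho\|\le(1+t\lambda)\gamma_j\le2\gamma_j$. Since $2\sqrt5<5$, the piecewise-linear interpolation of \eqref{eq.gd} is a continuous method with threshold $a:=\alpha/5$.

By \eqref{eq.descent} and compactness, $\gamma_j\to0$. By \eqref{eq.LF} and Lemma~\ref{lem.topology}, every limit point of the iterates lies in $\Mcal$, where $F_\rho=f$. The total decrease in $F_\rho$ along any run is therefore at most $\Delta$. In particular, $T(\epsilon)\le2\Delta/(t\epsilon^2)$ is finite. It is attained exactly on the nonempty set where $\gamma_j>\epsilon$ for all $j<T(\epsilon)$, which is relatively open. Hence it suffices to prove \eqref{eq.main} for $T(\epsilon)$.

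If $\gamma_j<a$, then $[x^j,x^{j+1}]\subset\Wcal$, so the averaged Hessian $H_j$ satisfies $-\nu I\preceq H_j\preceq\lambda I$. Thus $\gamma_{j+1}\le(1+t\nu)\gamma_j$, and Corollary~\ref{cor.growth} gives the first term in \eqref{eq.main}.

For the second term, apply Theorem~\ref{th.rebound} with $a/2>\epsilon_1>\dots>\epsilon_k>\epsilon$. Along the resulting run, let $G_l\ge a$ be the largest residual between iterations $i_l$ and $i_{l+1}$. Lemma~\ref{lem.excursion} applies on each of these $k$ consecutive ranges, and so
\begin{equation}\label{eq.budget}
  \sum_{l=1}^kG_l^{3/2}\le8\sqrt{5M}\,\Delta\qquad\text{and}\qquad
  T(\epsilon)\ge i_{k+1}\ge\frac{\log(a/\epsilon_1)}{t\sqrt{5M}}\sum_{l=1}^kG_l^{-1/2}.
\end{equation}
H\"older's inequality gives $k\le(\sum_lG_l^{3/2})^{1/4}(\sum_lG_l^{-1/2})^{3/4}$. With \eqref{eq.budget}, this shows that
\[
  T(\epsilon)\ge\frac{k^{4/3}\log(a/\epsilon_1)}{2\cdot5^{2/3}\,t\,(M^2\Delta)^{1/3}} .
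\]
Letting $\epsilon_1\downarrow\epsilon$ and noting that $2\cdot5^{2/3}<6$ proves \eqref{eq.main}. Finally, the first inequality in \eqref{eq.budget} gives $k(\alpha/5)^{3/2}\le8\sqrt{5M}\Delta$. This implies \eqref{eq.alpha}, since $20\cdot5^{1/3}<35$.
\end{proof}

The two terms in \eqref{eq.main} serve different purposes. The second needs no information about curvature at the saddle points. The first does not involve $M$, which generally grows with $\rho$.

\section{Example: Sharpness on a Torus}\label{sec.sharp}

We next show that both \eqref{eq.main} and \eqref{eq.alpha} are attained, up to absolute constants, on a product of unit circles. Given $k\ge1$, write $x=(z_1,\dots,z_k)\in(\R^2)^k$, and let $(r_i,\theta_i)$ be the polar coordinates of $z_i$. With $\omega:=\lceil k^{1/3}\rceil$, define
\begin{equation}\label{eq.example}
  f(x):=-\frac1k\sum_{i=1}^k\cos(\omega\theta_i)\qquad\text{and}\qquad[c]_i(x):=r_i-1\ \text{ for } i\in[k].
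\end{equation}
Modify each term within the disk $r_i<1/4$ to make it smooth, keeping $[c]_i\le-2/3$ there. The feasible set is a $k$-torus, which has category $k$, and $\Delta=2$.

\begin{theorem}\label{th.sharp}
There are absolute constants $\lambda$ and $M$ such that, for every $k\ge1$ and $0<t\le\min\{1/4,1/\lambda\}$, problem \eqref{eq.example} satisfies Assumptions~\ref{ass.regular}, \ref{ass.morse}, and \ref{ass.step} with
\[
  R=\tfrac12,\qquad\rho=2,\qquad\text{and}\qquad\alpha=\frac{\omega}{2k}\ge\tfrac12k^{-2/3},
\]
and one may take $\nu=O(k^{-1/3})$ in Theorem~\ref{th.main}. For every $\epsilon\in(0,\alpha/10)$, iteration \eqref{eq.gd} has
\begin{equation}\label{eq.upper}
  T(\epsilon)\le\frac{54\,k^{4/3}}{t}\log\frac{\alpha}{5\epsilon}.
\end{equation}
If $x^0$ lies in the neighborhood $\{x\in\Mcal:\cos(\omega\theta_i)\ge0\text{ for all } i\}$ of the minimizers, then
\begin{equation}\label{eq.local}
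  T(x^0,\epsilon)\le1+\frac{4k^{1/3}}{t}\log\frac{5\sqrt k\,\alpha}{\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
Note that $\omega\le k$, $\omega^2\le2k$, and $\omega^3\le8k$. Set $b:=\omega/k=2\alpha\le1$ and $h:=t\omega^2/k$, so that $tk^{-1/3}\le h\le2t\le1/2$.

On $\Dcal=\Ccal_R$, every $r_i$ lies in $[1/2,3/2]$. The constraint gradients are orthonormal radial vectors, while $\nabla f$ is angular. Hence $\sigma_{\min}=1$, $y\equiv0$, and $F_\rho=f+2\|c\|^2$. This function is a sum over blocks, and the second and third derivatives of each term are $O(1+\omega^3/k)=O(1)$. Its Hessian is block diagonal, so $\lambda$ and $M$ can be chosen independently of $k$.

The reduced Hessian is diagonal, with entries $\omega^2\cos(\omega\theta_i)/(kr_i^2)$. On $\Wcal$, one has $b|\sin(\omega\theta_i)|/r_i<b/2$, so $|\sin(\omega\theta_i)|<3/4$ and Assumption~\ref{ass.morse} holds. Also, $\|\nabla^2f\|=O(\omega^2/k)$, and the Hessian of $2(r_i-1)^2$ has eigenvalues $4$ and $4(r_i-1)/r_i$, the latter being at least $-8\alpha$ on $\Wcal$. This proves the claim about $\nu$.

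The blocks evolve independently, so consider one block and put $u:=r-1$ and $\psi:=\omega\theta$. After a rotation and possibly a reflection, both preserving $F_\rho$, we may assume that initially $\psi\in[0,\pi]$. With $\tilde r:=1+(1-4t)u$ and $v:=tb\sin\psi/r$, one step gives
\[
  r^+=\sqrt{\tilde r^2+v^2}\qquad\text{and}\qquad\psi^+=\psi-\omega\arctan(v/\tilde r).
\]
We show by induction that
\begin{equation}\label{eq.invariant}
  \psi\in[0,\pi]\qquad\text{and}\qquad0\le4u\le b\sin\psi .
\end{equation}
This holds initially, as $u=0$. If it holds at the current iterate, then $1\le\tilde r\le r\le5/4$ and $0\le v\le1$. Since $\frac\pi4w\le\arctan w\le w$ on $[0,1]$ and $\frac\pi4\cdot\frac{16}{25}>\frac12$, it follows that
\begin{equation}\label{eq.angle}
  \tfrac12h\sin\psi\le\psi-\psi^+\le h\sin\psi .
\end{equation}
Thus $\psi^+\in[0,\pi]$ and $\sin\psi^+\ge(1-h)\sin\psi\ge(1-2t)\sin\psi$. Consequently,
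\[
  0\le4u^+\le4(1-4t)u+2v^2\le(1-4t+2t^2)\,b\sin\psi\le b\sin\psi^+,
\]
which completes the induction. Along a step, the radius is at least $\tilde r\ge1$, and by convexity it is at most $1+b/4$. Hence $\|c\|\le\sqrt k\,b/4\le\sqrt2/4<R$ on every segment, and Assumption~\ref{ass.step} holds.

It remains to count iterations. By \eqref{eq.invariant}, the gradient in a block has squared norm at most $2b^2\sin^2\psi$. A block that starts at $\psi=\pi$ has zero gradient throughout. For any other block, \eqref{eq.angle} shows that $\pi-\psi$ grows by a factor of at least $1+h/\pi$ per step while $\psi>\pi/2$, and that $\psi^+\le(1-h/\pi)\psi$ afterward. Let $J$ be the first iteration with $\psi\le\pi/2$. Since $1+h/\pi\ge e^{h/4}$ and $1-h/\pi\le e^{-h/4}$, for each $s\in\N$ one has
\begin{equation}\label{eq.decay}
  \sin\psi\le\tfrac\pi2e^{-hs/4}\quad\text{at iteration } J+s \text{ and, if $s<J$, at iteration } J-1-s .
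\end{equation}
At these iterations, the squared norm of the block's gradient is at most $25\alpha^2e^{-hs/2}$. Subadditivity of $w\mapsto\min\{1,w\}$ and comparison with an integral now give
\[
  T(x^0,\epsilon)\le\sum_{j\in\N}\min\left\{1,\frac{\gamma_j^2}{\epsilon^2}\right\}
  \le2k\sum_{s\in\N}\min\left\{1,\frac{25\alpha^2}{\epsilon^2}e^{-hs/2}\right\}
  \le\frac kh\left(6+8\log\frac{5\alpha}{\epsilon}\right).
\]
This implies \eqref{eq.upper}, because $k/h\le k^{4/3}/t$, $\log(\alpha/(5\epsilon))\ge\log2$, and $8+(6+8\log25)/\log2<54$. If all cosines are initially nonnegative, then $J=0$ in every block. In that case $\gamma_j\le5\sqrt k\,\alpha e^{-hj/4}$, which gives \eqref{eq.local}.
\end{proof}

Together, Theorems~\ref{th.main} and \ref{th.sharp} show that $T(\epsilon)=\Theta(k^{4/3}t^{-1}\log(\alpha/\epsilon))$ for this example. Thus, among all problems on the $k$-torus that satisfy our assumptions with the same $t$, $M$, and $\Delta$, it has the smallest coefficient of $\log(1/\epsilon)$ up to an absolute constant. Even so, that coefficient is $\Omega(k)$ times the local one in \eqref{eq.local}. At $\epsilon=\alpha/20$, the count is $\Theta(t^{-1}\epsilon^{-2})$, which matches the general upper bound $2\Delta/(t\epsilon^2)$.

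\section{Application: Progressive Sampling}\label{sec.sampling}

Now let $f$ and $c$ be averages of $N$ terms each. Progressive sampling~\cite{CGR25} first solves the problem defined by $p_1$ of the terms, then enlarges the sample and repeats with a warm start. Its guarantee in \cite[Theorem~3.1(b)]{CGR26} uses two conditions that concern us here. The first is that, for some $\alpha,\beta>0$,
\begin{equation}\label{eq.strong}
  \|\nabla L(x,y(x))\|\le\alpha\ \Longrightarrow\
  |d^T\nabla^2_{xx}L(x,y(x))d|\ge\beta\|d\|^2\ \text{ for all } d\in\Null(\nabla c(x)^T).
\end{equation}
The second is that, for a constant $\kappa_2>0$ determined by bounds on derivatives and variances,
\begin{equation}\label{eq.sample}
  \sqrt{N(N-p_1)}/p_1\le\alpha/(4\kappa_2).
\end{equation}

Condition \eqref{eq.strong} is much stronger than nondegeneracy, since it excludes indefinite reduced Hessians. Classical Morse theory turns this observation into a restriction on the constraints.

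\begin{theorem}\label{th.sphere}
If Assumption~\ref{ass.regular} and \eqref{eq.strong} hold with $m<n$, then every component $\Mcal$ of the feasible set is homeomorphic to a sphere. If $n-m\ge2$, then $\Mcal$ contains exactly two stationary points.
\end{theorem}
\begin{proof}
A closed connected one-dimensional manifold is a circle, so suppose that $n-m\ge2$. At a stationary point, the unit sphere of $\Null(\nabla c^T)$ is connected, and the reduced Hessian does not vanish on it. The reduced Hessian is therefore definite, and $f|_\Mcal$ is a Morse function whose critical points all have index $0$ or $n-m$. Smoothing the manifold and the function in the $C^2$ topology preserves the number and indices of the critical points. By \cite[Theorem~3.5]{Milnor}, $\Mcal$ is homotopy equivalent to a cell complex with one $i$-cell for each critical point of index $i$. A connected complex without $1$-cells has a single $0$-cell, so there is one local minimizer. The same argument for $-f$ gives one local maximizer. By Reeb's theorem \cite[Theorem~4.1]{Milnor}, a closed manifold carrying a Morse function with two critical points is homeomorphic to a sphere.
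\end{proof}

For instance, no objective satisfies \eqref{eq.strong} on a product of two or more spheres of positive dimension. No even objective satisfies it on the unit sphere in $\R^n$ for $n\ge3$, since minimizers come in pairs. The natural remedy is to bound the \emph{eigenvalues} of the reduced Hessian away from zero, as Mei, Bai, and Montanari~\cite{MBM} do without constraints. That condition implies Assumption~\ref{ass.morse} once $\alpha$ is reduced to at most $R$, so it is subject to the following limits.

\begin{theorem}\label{th.samples}
Suppose that the full-sample problem satisfies Assumptions~\ref{ass.regular}, \ref{ass.morse}, and \ref{ass.step}.
\begin{enumerate}
\item[(a)] For each gradient tolerance $\epsilon\in(0,\alpha/10)$, there is a feasible starting point from which the Gradient-Eigenstep algorithm with step size $t$, applied to the full sample, evaluates at least
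\[
  \frac{Nk^{4/3}}{6t(M^2\Delta)^{1/3}}\log\frac{\alpha}{5\epsilon}
\]
individual objective gradients, and at least as many individual constraint Jacobians.
\item[(b)] If $p_1\in[N]$ satisfies \eqref{eq.sample} with the value $\alpha$ from Assumption~\ref{ass.morse}, then
\[
  \frac{N-p_1}{N}\le\frac{77\,(M\Delta^2)^{2/3}}{\kappa_2^2\,k^{4/3}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Each iteration of \eqref{eq.gd} evaluates all $N$ gradients and Jacobians, so (a) follows from \eqref{eq.main}. For (b), one has $(N-p_1)/N\le N(N-p_1)/p_1^2\le\alpha^2/(16\kappa_2^2)$. Now apply \eqref{eq.alpha} and $35^2/16<77$.
\end{proof}

Part (b) limits any analysis that retains \eqref{eq.sample}; it does not assert that smaller samples fail. Part (a) concerns the direct solve, and its logarithmic factor need not carry over to progressive sampling. The first subproblem there has a tolerance independent of $\epsilon$, so eigensteps can occur while the gradient is still of moderate size. Such steps depend discontinuously on the starting point, which places the method outside Definition~\ref{def.method}.

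\section{Conclusion}\label{sec.conclusion}

For a Morse program with a compact regular feasible set of category $k$, every convergent continuous method has a starting point from which its residual rebounds $k$ times. For gradient descent on Fletcher's augmented Lagrangian with a large penalty parameter and a small fixed step size, this forces the coefficient of $\log(1/\epsilon)$ to be at least of order $k^{4/3}t^{-1}(M^2\Delta)^{-1/3}$, and this order is attained on the torus. The local rate in \cite{CGR26} therefore cannot, in general, be made global by adding a constant to the iteration count. We have not determined the best coefficient for an arbitrary feasible set, which may depend on an invariant finer than the category.

\section*{Data Availability}

No data were used or produced in this study.

\end{document}
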